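\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mC{{\mathbb C}}
\def\cE{{\mathcal E}}
\def\ii{{\mathrm i}}
\def\tr{{\rm tr}\,}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}}

\begin{document}

\title{Time-series correlations change the critical exponent of double descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

We study linear regression on $n$ consecutive lags of a Gaussian white noise, with $m=\alpha n$ observations. With independent Gaussian rows, and with well-conditioned Kronecker row/column correlations, the risk of least squares and of the minimum norm interpolator diverges like $|\alpha-1|^{-1}$. We prove that lagged designs break this law: their risk is $O(|\alpha-1|^{-1+c})$ for an absolute $c>0$. The peak of the ridge risk likewise drops from order $\lambda^{-1/2}$ to $O(\lambda^{-1/2+c})$. Near the interpolation threshold, least squares on overlapping samples therefore beats least squares on independent samples of any distribution by a power. The proof finds a Coulomb gas in the square Hankel matrix. It also gives an exact law at the threshold: for complex white noise, the roots of the interpolating autoregression inside the unit disc converge to the determinantal process with kernel $\frac{1}{2\pi}(1-x\bar y)^{-2}$. The optimal value of $c$ is left open.

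\vspace{.15in}\noindent{\bf Index Terms: Interpolators; Double descent; Correlations; Random Toeplitz and Hankel matrices}.

\section{Introduction}

The peak of the double-descent curve has a robust shape. With $m=\alpha n$ independent Gaussian samples of $n$ features and unit noise, the risk of least squares tends to $1/(\alpha-1)$ \cite{HMRT}. Changing the distribution of the samples cannot help: Mourtada \cite{Mou} proved the lower bound $n/(m-n+1)$ for every design with iid rows.

Stojnic \cite{Sto} asked what happens when the rows are correlated, as they are in a time series. Using Random Duality Theory, he computed the risks of least squares, ridge regression and the minimum norm interpolator when an iid Gaussian matrix is multiplied by fixed matrices on both sides. He also observed numerically that correlation between samples does not always raise the risk. If the two fixed matrices are well conditioned, however, they change singular values only by bounded factors, so the peak keeps its order.

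This paper shows that correlation can change the order. The design is the simplest regression on a time series, in which the features are consecutive values of one sequence. Each row is a standard normal vector, but it is a shift of the previous row. The matrix contains only $m+n-1$ independent variables, and neither Gordon's comparison nor the Marchenko--Pastur law describes it. We analyze the square matrix through the zeros of its orthogonal polynomials, and then reduce rectangular matrices to nearly square ones.

\section{Mathematical model and definitions}

We consider
\begin{equation}\label{model}
y=X\bar\beta+e,\qquad X_{tj}=z_{t+j},\qquad 0\le t<m,\quad 0\le j<n.
\end{equation}
The matrix $X$ is Hankel, and reversing its columns makes it Toeplitz. This is the distributed lag model of econometrics and the finite impulse response model of system identification. The \emph{prediction risk} is the mean squared error on an independent copy of a row of $X$. Here it equals $R(\bar\beta,\hat\beta)=\|\hat\beta-\bar\beta\|^2$.

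\subsection{Dimensions}

In asymptotic statements $n\to\infty$ and $m/n\to\alpha$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $m,n,\alpha$ or the ridge parameter. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The transpose $^T$ involves no conjugation, $^*$ is the adjoint, and $\Delta$ is the Vandermonde determinant.

\subsection{Statistics}

The $z_t$ are iid standard normals, either real or circular complex. The vector $\bar\beta$ is deterministic with $\|\bar\beta\|=1$. The noise $e$ is centered, independent of $z$, and has covariance at most $\sigma^2I$. It may therefore be correlated in time.

\subsection{Estimators}

We use the three estimators of \cite{Sto}. The ridge estimator is $(X^*X+m\lambda I)^{-1}X^*y$ with $\lambda>0$. The case $\lambda=0$ means $X^+y$, which is least squares (LS) for $m>n$ and the minimum norm interpolator (GLS) for $m<n$. If $s_i$ are the singular values of $X$, the bias--variance decomposition gives
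\begin{equation}\label{risk}
\mE R\le 1+\sigma^2V(\lambda),\qquad V(\lambda)\triangleq\mE\sum_{i=1}^{\min(m,n)}\frac{1}{s_i^2+m\lambda}.
\end{equation}
For $m>n$ we set $T(n,m)\triangleq V(0)=\mE\,\tr(X^*X)^{-1}$. LS is unbiased, so its expected risk is at most $\sigma^2T(n,m)$, with equality when $e$ has covariance $\sigma^2I$.

\subsection{Relevant literature and our contributions}

Besides \cite{Sto}, precise risks with correlated samples are obtained in \cite{AZP,MH} for Kronecker covariances, in \cite{MHA} for sums of boundedly many of them, and in \cite{LT} for independent columns with several temporal covariances. None of these models contains (\ref{model}). Standard bounds for (\ref{model}) require $m/n$ to grow like a power of $\log n$ \cite{OO}. There is a reason for this: Onatski and Kargin \cite{OK} showed that the smallest eigenvalue of $X^*X/m$ tends to zero for every fixed $\alpha\ge1$. The limiting spectral laws of symmetric Toeplitz and Hankel matrices are due to Bryc, Dembo and Jiang \cite{BDJ}. Sen and Vir\'ag \cite{SV} proved that the Toeplitz law has a bounded density.

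The roots of an interpolating autoregression are also known as Prony nodes or Pad\'e poles. For white noise most of them approach the unit circle \cite{Bar,BP}. We are not aware of a limit theorem for those that stay away from it.

We prove three things.
\begin{enumerate}
\item A square complex Gaussian Hankel matrix $Z$ has $\|Z^{-1}\|_F^2\le n^{1-c}$ with high probability (Theorem \ref{square}). With iid entries this quantity is of order $n$.
\item The roots inside the disc converge to the Peres--Vir\'ag process \cite{PV} with each point kept independently with probability $1/2$ (Theorem \ref{roots}).
\item For real or complex inputs, $\limsup V(\lambda)\le C(|\alpha-1|+\sqrt\lambda)^{-1+c}$ (Theorems \ref{ls} and \ref{all}). For iid entries, and hence for well-conditioned Kronecker designs, the exponent near the threshold is exactly $-1$.
\end{enumerate}

Several tools are borrowed. Averaging over single Fourier coefficients was used for Toeplitz matrices in \cite{SV}. Lemma \ref{weg} adapts the fractional moment bounds of Aizenman and Molchanov \cite{AM} and the determinant bound of Minami \cite{Min}. Deducing decay of a resolvent from a lower bound on its fluctuations is an idea of Schenker \cite{Sch}. Section \ref{rect} uses the subband decomposition of signal processing.

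\section{Analysis at the interpolation threshold}

Throughout this section $n$ is large, $N=8n$, and $n/2\le r\le2n$. Gaussians are circular complex unless stated otherwise.

\subsection{A priori bounds}

\begin{lemma}(Rank one averaging)\label{weg}
Let $Y=Y_0+\sum_{i=1}^{\ell}g_iu_iu_i^T$, where $Y_0=Y_0^T$ and the vectors $u_i$ are fixed. Assume that $Y$ is almost surely invertible, and set $G_{ik}=u_i^TY^{-1}u_k$. Let $\mathcal M$ be any minor of $G$.

(a) If the $g_i$ are iid standard complex normals, then $\mE|\mathcal M|^s\le C_{\ell,s}$ for $0<s<2$.

(b) If in addition $\ell=2$ and $1\le s<2$, then $\mE|G_{12}|^s\le C_s\mE\min(1,|G_{12}|)$.

(c) If the $g_i$ form independent groups, each a real standard normal or a pair $(g,\bar g)$ with $g$ standard complex, then $\mE|\mathcal M|^{1/4}\le C_\ell$.
\end{lemma}

\begin{proof}
The polynomial $\tau=\det Y$ is affine in each $g_i$. Let $[\tau]$ be the largest modulus of its coefficients. For $s<2$ we have $\mE|ag+b|^{-s}\le C_s\max(|a|,|b|)^{-s}$. Induction on $\ell$ gives $\mE|\tau|^{-s}\le C[\tau]^{-s}$. In case (c), $\tau$ has degree at most two in each real and imaginary part, and the same induction works for $s<1/2$.

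The principal minor of $G$ on a set $I$ is $(\prod_{i\in I}\partial_{g_i})\tau/\tau$. The coefficients of its numerator are at most $[\tau]$. H\"older's inequality proves (a) and (c) for principal minors.

The minors of the symmetric matrix $G$, including the empty minor $1$, are the Pl\"ucker coordinates of its graph, which is a Lagrangian subspace. Every Lagrangian subspace is transversal to a coordinate Lagrangian subspace (\cite[\S41]{Arn}; the proof works over $\mC$). The principal coordinates therefore have no common zero on the compact Lagrangian Grassmannian. So every minor is at most $C_\ell$ times the largest principal one, which finishes (a) and (c).

In (b), $b=\tau G_{12}=u_1^T{\rm adj}(Y)u_2$ does not depend on $g_1,g_2$. Put $\varrho=|b|/[\tau]$. Then $\mE|G_{12}|^s\le C_s\varrho^s$ and $\mP(|G_{12}|\ge c\varrho)\ge1/2$. The latter bound and (a) give $\varrho\le C$. Hence $\mE\min(1,|G_{12}|)\ge c\varrho^s$.
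\end{proof}

Let $\zeta_i=e^{\ii\omega_i}$ be the $N$-th roots of unity, and let $D={\rm diag}(g_1,\dots,g_N)$ have iid standard normal entries. To an $N\times r$ matrix $U$ of rank $r$ we associate
\begin{equation}\label{G}
G=U(U^TDU)^{-1}U^T .
\end{equation}
This matrix depends on $U$ only through its range. If $U^*U=I$, its nonzero singular values are those of $(U^TDU)^{-1}$. Apply Lemma \ref{weg} conditionally on all but two of the $g_i$, and use $\|G\|_F^s\le\sum|G_{ik}|^s$ with $s$ close to $2$. Uniformly in $U$, we get
\begin{equation}\label{apriori}
\mE|G_{ik}|^s\le C_s\quad(0<s<2),\qquad \mE\|G\|_F\le Cn^{1.01}.
\end{equation}
For $U=(\zeta_i^j/\sqrt N)_{j<r}$, the matrix $\sqrt N\,U^TDU$ is the Hankel matrix of the iid sequence $N^{-1/2}\sum_ig_i\zeta_i^t$, $t<N$. Our task is to lower the exponent in (\ref{apriori}) below $1$. This is easy for the first and last columns of the inverse. Write $j^*=\min(j,r-1-j)$, and let ${\bf e}_j$ be the coordinate vectors.

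\begin{lemma}(Edge columns)\label{edge}
Let $\sqrt N\,Y$ be the $r\times r$ Hankel matrix of a centered Gaussian sequence with covariance at least $c_0I$. Then, with constants depending on $c_0$,
\[
\mE\|Y^{-1}\|_F\le Cn^{1.01},\qquad \mE\|Y^{-1}{\bf e}_j\|\le C(1+j^*)n^{0.76}.
\]
\end{lemma}

\begin{proof}
Let $u(x)=(x^j)_{j<r}$, and let $a(x)$ be the norm of $(x^t)_{t\le2r-2}$. The Hankel matrix of $(x^t)$ is $u(x)u(x)^T$. Split off from the data two independent white sequences of variance $c_0/2$. Condition on everything except their components along $(x^t)$ and $(x'^t)$, respectively. Lemma \ref{weg} gives
\[
\big(\mE|u(x)^TY^{-1}u(x')|^s\big)^{1/s}\le C_s\sqrt{Na(x)a(x')}.
\]
As $x'$ runs over the $r$-th roots of unity, the vectors $u(x')/\sqrt r$ form an orthonormal basis, and $a(x')\le2\sqrt n$. Summing with $s$ close to $2$ gives the first claim, and also $\mE\|Y^{-1}u(x)\|\le Cn^{0.76}\sqrt{a(x)}$. The vector ${\bf e}_j$ is the mean of $x^{-j}u(x)$ over $|x|=1-\frac1{j+2}$. This proves the second claim with $j$ in place of $j^*$. Reversing the sequence handles the other edge.
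\end{proof}

\subsection{Handling the square matrix}

We pass the noise through a filter and proceed in four steps. First we describe the matrix by the zeros of two polynomials. Second, we show that the filter has little effect. Third, we make the filter random, which turns the inner zeros into a Coulomb gas. Fourth, we use the fluctuations of this gas to improve (\ref{apriori}).

\step{1) Algebraic characterization:} Let $v(\zeta)=\sum_{k\ge1}v_k\zeta^k$ be holomorphic near the closed unit disc. Set
\[
h=e^v,\qquad w_i=g_ih(\zeta_i)^2,\qquad E_r=\{hp:\ p\mbox{ is a polynomial of degree}<r\}.
\]
We identify elements of $E_r$ with their values at the $\zeta_i$, and write $G^{(r)}$ for the matrix (\ref{G}) of this subspace. The Hankel determinants of $w$ are
\[
\tau_r(w)=\det\Big(\sum_iw_i\zeta_i^{j+k}\Big)_{j,k<r}=\sum_{|I|=r}\Delta(\zeta_I)^2\prod_{i\in I}w_i .
\]
They are almost surely nonzero. Let $A_r$ be the monic orthogonal polynomial of degree $r$ for the bilinear form $\sum_iw_ip(\zeta_i)q(\zeta_i)$. Put $H_r=\sum_iw_iA_r(\zeta_i)^2=\tau_{r+1}/\tau_r$ and $\psi_r(i)=h(\zeta_i)A_r(\zeta_i)/\sqrt{H_r}$. Orthogonality and the Christoffel--Darboux identity give
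\begin{equation}\label{CD}
G^{(r)}=\sum_{l<r}\psi_l\psi_l^T,\qquad
|G^{(r)}_{ik}|=\Big|\frac{H_r}{H_{r-1}}\Big|^{1/2}\frac{|\psi_r(i)\psi_{r-1}(k)-\psi_{r-1}(i)\psi_r(k)|}{|\zeta_i-\zeta_k|}\quad(i\ne k).
\end{equation}
In particular $\psi_r(i)^2=G^{(r+1)}_{ii}-G^{(r)}_{ii}$, so $\mE|\psi_r(i)|^3\le C$. We also have
\begin{equation}\label{heine}
A_r(x)=\frac{\tau_r((x-\zeta)w)}{\tau_r(w)},\qquad
\sum_i\frac{w_iA_r(\zeta_i)}{x-\zeta_i}=\frac{\tau_{r+1}(w/(x-\zeta))}{\tau_r(w)}=\frac{H_rB_r(x)}{x^N-1}.
\end{equation}
The first identity is Heine's formula, and the second follows from it by partial fractions. The third defines a monic polynomial $B_r$ of degree $N-r-1$.

Let $x_1,\dots,x_{N-1}$ be the zeros of $F=A_rB_r$. Give $x_l$ the label $\epsilon_l=-1$ if it is a zero of $A_r$, and $\epsilon_l=1$ otherwise. Taking residues in (\ref{heine}) yields
\begin{equation}\label{res}
w_i=\frac{H_r\zeta_i}{N}\prod_l(\zeta_i-x_l)^{\epsilon_l},\qquad |F(\zeta_i)|=N|g_i|\,|\psi_r(i)|^2 .
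\end{equation}

\begin{lemma}(Law of the zeros)\label{gas}
Let $\varpi(t)=t^2e^{-t^2}/\pi$, and fix $v$. With respect to $d^2H_r/|H_r|^2$ times Lebesgue measure on unordered labelled configurations with $r$ negative labels, the density of $H_r$ and the labelled zeros is
\begin{equation}\label{dens}
|\Delta(\zeta)|^2\,\frac{|\Delta(x)|^2}{\prod_l|x_l^N-1|^2}\ \prod_i\varpi\big(|w_i|/|h(\zeta_i)|^2\big),
\end{equation}
where $w$ is given by (\ref{res}).
\end{lemma}

\begin{proof}
By (\ref{res}), the Jacobian matrix of $(\log H_r,x)\mapsto\log w$ has one column of ones and the columns $(-\epsilon_l/(\zeta_i-x_l))_i$. By Cauchy's formula its determinant has modulus $|\Delta(\zeta)\Delta(x)|/\prod_l|x_l^N-1|$. For any generic choice of $H_r$ and labelled zeros, the weights (\ref{res}) make the sum in (\ref{heine}) of order $x^{-r-1}$ at infinity, so $A_r$ is their orthogonal polynomial. The map is thus a bijection off null sets. Finally, $w_i$ has density $\varpi(|g_i|)$ with respect to $d^2w_i/|w_i|^2$.
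\end{proof}

We will also need a crude bound on the number of zeros inside the disc. Let $J=\sum_l\log^+(1/|x_l|)$. We claim that, uniformly in $v$,
\begin{equation}\label{J}
\mE J^2\le C\log^2n .
\end{equation}
Since $\deg F<N$, the formulas of Jensen and Parseval give $J\le\log\max_i|F(\zeta_i)|-\log|F(0)|$. The first term is controlled by (\ref{res}). By (\ref{heine}), $|F(0)|$ is the product of $|\tau_r(\zeta w)/\tau_r(w)|$ and $|\tau_{r+1}(w/\zeta)/\tau_{r+1}(w)|$. Let $U$ be an orthonormal basis of $E_r$, and let $\Xi={\rm diag}(\zeta_i)$. The first ratio is $|\det U^TD\Xi U|/|\det U^TDU|$. The spaces $E_r$ and $\Xi E_r$ share a hyperplane. Up to a unitary factor, the two matrices therefore differ by a rank one matrix of norm at most $2\|D\|$. Both inverses obey (\ref{apriori}), so the logarithm of the ratio has $L^2$ norm $O(\log n)$. The second ratio is treated in the same way, and (\ref{J}) follows.

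\step{2) Removing the filter:} Set $L=n^{1/1000}$ and $S(v)=\sum_kk|v_k|^2$. Call $v$ \emph{admissible} if it is holomorphic and bounded by $L^9$ on $|\zeta|<e^{1/(2L)}$. Such a filter can be huge. Even so, it can be undone by a very small change of the frequency variable, and such changes preserve white noise.

\begin{lemma}(Comparison with white noise)\label{twist}
Let $v$ be admissible and fix $x_0<1$. There are iid standard normals $z_0,\dots,z_{2r-1}$, linear in $g$, and a deterministic harmonic function $\Lambda$ on the unit disc with $\Lambda(0)=0$, with the following properties. Let $Z(x)=(z_{j+k+1}-xz_{j+k})_{j,k<r}$. For $|x|\le x_0$,
\begin{equation}\label{tw}
\mE\Big|\log|\tau_r((\zeta-x)w)|-\log|\det Z(x)|-\tfrac r2\log N-S(v)+\Lambda(x)\Big|\le C_{x_0}n^{-1/50}.
\end{equation}
Moreover, let $\tilde G$ be $G^{(r)}$ with $D\Xi$ in place of $D$. Then $\sqrt N\|Z(0)^{-1}\|_F\le2\|\tilde G\|_F$ with probability at least $1-Cn^{-1/20}$.
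\end{lemma}

\begin{proof}
We call an error \emph{negligible} if it is $O(e^{-\sqrt n})$. For $\zeta=e^{\ii\omega}$ define
\[
\phi(\omega)=\omega+\frac2r\,{\rm Im}\,v(\zeta),\qquad
\mu=(\phi')^{1/4}\Big(\frac{e^{\ii\phi}-x}{\zeta-x}\Big)^{1/2},\qquad f_j=\mu e^{\ii j\phi}\quad(0\le j<r).
\]
Let $\eta=L^{11}/n$. These functions extend analytically to the strip $|{\rm Im}\,\omega|\le1/(4L)$. There $|\phi-\omega|\le\eta/L$ and $|\phi'-1|+|\mu-1|\le C\eta$.

\emph{A basis of $E_r$.} Let $P_+$ and $P_-$ keep the nonnegative and the negative frequencies. Let $\|\cdot\|_W$ be the sum of the moduli of the Fourier coefficients. Since $e^{\ii r\phi}=\zeta^rh/\bar h$, a function $f$ lies in $E_r$ exactly when $P_-f=0$ and $P_+(e^{-\ii r\phi}f)=0$.

On the upper boundary of the strip, $|f_j-e^{\ii j\omega}|\le C\eta(1+j)e^{-j/(8L)}$. Shifting the contour there, and arguing likewise on the lower boundary, gives
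\[
\|P_-f_j\|_W+\|P_+(e^{-\ii r\phi}f_j)\|_W\le\delta_j\triangleq C\eta L^2e^{-j^*/(16L)} .
\]
The same argument shows that $\|P_-e^{\ii r\phi}\|_W$ and $\|P_+e^{-\ii r\phi}\|_W$ are negligible. A Neumann series therefore solves
\[
u_-+P_-(e^{\ii r\phi}u_+)=P_-f_j,\qquad u_++P_+(e^{-\ii r\phi}u_-)=P_+(e^{-\ii r\phi}f_j),
\]
with $u_\pm=P_\pm u_\pm$ and $\|u_-\|_W+\|u_+\|_W\le2\delta_j$. The function $\tilde f_j=f_j-u_--e^{\ii r\phi}u_+$ lies in $E_r$, and
\begin{equation}\label{delta}
\sup|\tilde f_j-f_j|\le2\delta_j,\qquad\sum_j(1+j^*)\delta_j\le C\eta L^4=Cn^{-0.985}.
\end{equation}

\emph{Gram determinants.} Let $U_0$, $U$, $U_h$ have as columns the values of $f_j$, $\tilde f_j$, $h\zeta^j$ at the $\zeta_i$, divided by $\sqrt N$. If a periodic function is analytic and bounded by $M$ on the strip, its average over the $\omega_i$ differs from its mean by at most $CMe^{-N/(4L)}$. The functions $\sqrt{\phi'}e^{\ii t\phi}$, $0\le t<2r$, are orthonormal on the circle. Their sampled versions are thus orthonormal up to a negligible error. Orthonormalize them, and pair them with $g$ to define the $z_t$. This definition does not involve $x$.

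It also follows that $\|U_0^*U_0-I\|\le C\eta$. Expand the logarithm of the determinant, and use that $\phi'-1$ has mean zero. This gives
\[
\log\det U_0^*U_0=\Lambda(x)+O(n\eta^2),\qquad
\Lambda(x)\triangleq\frac rN\sum_i\log\Big|\frac{e^{\ii\phi(\omega_i)}-x}{\zeta_i-x}\Big| .
\]
By (\ref{delta}), $\|U-U_0\|_1\le Cn^{-0.985}$. So $U$ is a basis of $E_r$, with $\|U^*U-I\|=o(1)$ and $\log\det U^*U=\Lambda(x)+O(n^{-0.9})$.

Up to a negligible relative error, $U_h^*U_h$ is the Toeplitz matrix with symbol $|h|^2$. By the Geronimo--Case--Borodin--Okounkov formula \cite{BO}, that Toeplitz matrix has determinant $e^{S(v)}\det(I-\Gamma\Gamma^*)$. Here $\Gamma_{jk}$, $j,k\ge0$, is the Fourier coefficient of $\bar h/h$ of index $r+j+k+1$. The coefficient of index $l$ is at most $\exp(2L^9-l/(2L))$. Hence $\log\det U_h^*U_h-S(v)$ is negligible.

Put $D_x=D(\Xi-xI)$ and $Y'=U^TD_xU$. Changing basis from $U_h$ to $U$ gives
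\begin{equation}\label{tauY}
\log|\tau_r((\zeta-x)w)|=\log|\det Y'|+r\log N+S(v)-\Lambda(x)+O(n^{-0.9}).
\end{equation}

\emph{Perturbation.} By the choice of $\mu$, the matrix $U_0^TD_xU_0$ equals $Y=Z(x)/\sqrt N$ up to a negligible multiple of $\|D\|$. Hence
\[
Y'=Y+W+W^T+W_2,\qquad W=(U-U_0)^TD_xU_0,\qquad \|W_2\|_1\le C\|D\|n^{-1.97}.
\]
Row $j$ of $W$ has norm at most $C\delta_j\|D\|$. Lemma \ref{edge} applies to $Y$ with $c_0=(1-x_0)^2$. By (\ref{delta}) and Markov's inequality, with probability at least $1-Cn^{-1/20}$ we have
\[
\|D\|\le\log n,\qquad\|Y^{-1}\|\le n^{1.06},\qquad \|W\|\le n^{-0.98},\qquad\|Y^{-1}W\|_1\le n^{-0.17}.
\]
Write $O=I+Y^{-1}W$. Since $Y$ is symmetric,
\[
Y'=O^TYO+(W_2-W^TY^{-1}W).
\]
On the above event the last bracket has trace norm $O(n^{-1.15})$. So $\log|\det Y'/\det Y|=O(n^{-0.09})$ and $\|Y'^{-1}\|_F=(1+o(1))\|Y^{-1}\|_F$ on this event. At $x=0$ this is the last claim of the lemma.

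It remains to bound the contribution of the exceptional event to (\ref{tw}). Take $p=1/1000$. For any matrix $M$ we have $\log|\det(I+M)|\le p^{-1}\sum_is_i(M)^p$, and this sum is subadditive in $M$. Apart from the negligible part, $Y'-Y$ is a sum of two rank one matrices of norm at most $C\delta_j\|D\|$ for each $j$. Also, $\sum_j\delta_j^p\le CL$. Both $\|Y^{-1}\|$ and $\|Y'^{-1}\|$ have mean at most $Cn^{1.01}$, the latter by the proof of (\ref{apriori}). Therefore $\log|\det Y'/\det Y|$ has $L^2$ norm at most $CLn^{2p}=Cn^{0.003}$. By Cauchy--Schwarz, the exceptional event contributes at most $Cn^{-0.022}$. Together with (\ref{tauY}), this proves (\ref{tw}).
\end{proof}

Multiplying the $w_i$ by fixed phases does not change their law. The case $x=0$ of (\ref{tw}) therefore gives, for every admissible $v$,
\begin{equation}\label{szego}
\mE\log|\tau_r(w)|=C_{r,N}+S(v)+O(n^{-1/50}),
\end{equation}
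where $C_{r,N}$ does not depend on $v$. This is a strong Szeg\H o theorem for random Hankel determinants.

\step{3) Randomizing the filter:} Let $\rho=e^{-1/L}$ and $K=\lfloor L^{1/4}\rfloor$. From now on take
\[
v_k=L^4k\rho^k\gamma_k,
\]
where the $\gamma_k\in\mC$ are iid with density proportional to $e^{-|\gamma|}$ and are independent of $g$. With probability $1-O(e^{-L/2})$ we have $|\gamma_k|\le kL$ for all $k$. In that case $2v$ is admissible.

Call a zero \emph{inner} if $|x_l|<\rho$, and let $\nu$ be the number of inner zeros. Note that $\nu\le LJ$. Define a new filter, with coefficients $v_k'=L^4k\rho^k\gamma_k'$, by
\[
v'(\zeta)=v(\zeta)-\sum_{l\ \rm inner}\epsilon_lv_{x_l}(\zeta),\qquad v_x(\zeta)\triangleq\tfrac12\log(1-\bar x\zeta).
\]
Let $\cE$ consist of $\gamma'$, $H_r$, and the labelled zeros that are not inner. It determines $\nu$. Since $|1-\bar x\zeta_i|=|\zeta_i-x|$, formula (\ref{res}) shows that $\cE$ also determines every $|g_i|$. The last product in (\ref{dens}) is thus a function of $\cE$.

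Moreover $\sum_k|\gamma_k-\gamma_k'|\le\nu/L^4$. Replacing the variable $\gamma$ by $\gamma'$ therefore multiplies the joint density by a factor between $e^{-\nu/L^4}$ and $e^{\nu/L^4}$. It follows that, given $\cE$, the law of the inner zeros has density between $e^{-2\nu/L^4}$ and $e^{2\nu/L^4}$ with respect to the following \emph{reference law}. The positions have density proportional to
\[
|\Delta(x_1,\dots,x_\nu)|^2\prod_{l\le\nu}\Big|\frac{F_{\rm out}(x_l)}{x_l^N-1}\Big|^2,\qquad |x_l|<\rho,
\]
where $F_{\rm out}$ is the monic polynomial of the remaining zeros. Independently, the labels are uniform among those with the required number $\nu_-$ of minus signs.

Under the reference law the positions form a determinantal process \cite[Ch.~4]{HKPV}. Its kernel is the orthogonal projection $P$ of $L^2(|x|<\rho)$ onto
\[
\mathcal V=\{pF_{\rm out}/(x^N-1):\ \deg p<\nu\}.
\]
This is a subspace of the Bergman space $\mathcal B$ of square integrable holomorphic functions on $|x|<\rho$. The space $\mathcal B$ has the orthonormal basis $b_k(x)=\sqrt{(k+1)/\pi}\,x^k/\rho^{k+1}$. We now show that $\mathcal V$ almost contains $b_0,\dots,b_{K-1}$, by counting zeros in two ways.

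Let $t=e^{-1/K}$ and $J_t=\sum_l\log^+(t/|x_l|)$. By Jensen's formula, $J_t$ is the mean of $\log|F(x)/F(0)|$ over $|x|=t$. Given $v$, the weights $(x-\zeta)^{\pm1}w$ have the law of the weights with filter $v\pm v_x$. These filters are admissible when $2v$ is. Furthermore,
\[
S(v+v_x)+S(v-v_x)-2S(v)=2S(v_x)=\tfrac12\log\frac1{1-|x|^2}.
\]
Combining this with (\ref{heine}), (\ref{szego}) and $J_t\ge0$, we find
\begin{equation}\label{low}
\mE J_t\ge\tfrac12\log\frac1{1-t^2}-Cn^{-1/50}.
\end{equation}

Multiplication by a radial function, compressed to $\mathcal B$, is diagonal in the basis $b_k$. So the reference mean of $J_t$ is $\sum_ka_k\|Pb_k\|^2$, where
\[
a_k=\int|b_k|^2\log^+\frac t{|x|}=\frac{(t/\rho)^{2k+2}}{2k+2},\qquad \sum_ka_k=\tfrac12\log\frac1{1-t^2/\rho^2}.
\]
By (\ref{J}), the event $\nu>L^2$ contributes at most $\mE J^2/L\le C\log^2n/L$ to $\mE J_t$. Off that event the conditional density relative to the reference law is at most $e^{2/L^2}$. Hence
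\begin{equation}\label{up}
\mE J_t\le\sum_ka_k\,\mE\|Pb_k\|^2+C\log^2n/L .
\end{equation}
The main term in (\ref{low}) differs from $\sum_ka_k$ by only $O(K/L)$. Therefore $\sum_ka_k\mE\|(I-P)b_k\|^2\le CK/L$. Since $a_k\ge c/K$ for $k<K$, we obtain
\begin{equation}\label{def}
\mE\sum_{k<K}\|(I-P)b_k\|^2\le CK^2/L\le CK^{-2}.
\end{equation}

\begin{lemma}(Characterization of the inner zeros)\label{sat}
Call $\cE$ \emph{good} if $\nu\le L^2$ and $\sum_{k<K}\|(I-P)b_k\|^2\le1/K$. Then $\cE$ is good with probability at least $1-C/K$. Given a good $\cE$, we have $\nu\ge K-1$, and the inner zeros have density $1+O(L^{-2})$ with respect to the reference law.
\end{lemma}

\begin{proof}
Apply Markov's inequality to (\ref{J}) and (\ref{def}), and note that $\nu=\tr P$. The density bound was shown above.
\end{proof}

\step{4) Using the fluctuations:} Fix $i$ and let $u(x)=|\zeta_i-x|^{1/2}$. By (\ref{res}), $|\psi_r(i)|$ is a function of $\cE$ times $\Pi=\prod_{\rm inner}u(x_l)$. Let $Q_0$ and $Q$ be the projections onto $u\mathcal V$ and $u\mathcal B$, so that $Q_0\le Q$. Write $\mE_0$ for the reference expectation. Andr\'eief's identity gives, with determinants taken on $\mathcal V$,
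\begin{equation}\label{angle}
\frac{(\mE_0\Pi)^2}{\mE_0\Pi^2}=\frac{\det(PuP)^2}{\det(Pu^2P)}=\det(PQ_0P)\le\exp\big(-\|(I-Q)P\|_F^2\big).
\end{equation}

We claim that $\|(I-Q)b_k\|^2\ge c/(k+1)$ for $k<K$. By rotation assume $\zeta_i=1$, and put $\chi(x)=\exp(\frac\ii2\arg(1-x))$. Then $u\mathcal B=\bar\chi\mathcal B$, so $\|(I-Q)b_k\|$ is the distance from $\chi b_k$ to $\mathcal B$. The angular frequencies of $\chi$ below $-k$ produce a part of $\chi b_k$ orthogonal to $\mathcal B$.

On the unit circle $\chi(e^{\ii\omega})=e^{\ii(\omega-\pi)/4}$ for $0<\omega<2\pi$. Its Fourier coefficient of index $-l$ has modulus $\sin(\pi/4)/(\pi(l+1/4))$. The frequencies below $-k$ thus carry squared norm at least $c/(k+1)$. The squared $L^2$ distance between $\chi(e^{\ii\omega})$ and $\chi(qe^{\ii\omega})$ is at most $\sum_l(1-q^l)^2/l^2\le C(1-q)$. So the lower bound persists on circles of radius $q\ge1-c_1/(k+1)$, for a small $c_1$. These circles carry a fixed fraction of the mass of $|b_k|^2$, because $K/L\to0$. The claim follows.

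For good $\cE$, the triangle inequality now gives $\|(I-Q)P\|_F\ge\sqrt{c\log K}-1$. By (\ref{angle}) and Lemma \ref{sat},
\[
\mE\big(|\psi_r(i)|\,\big|\,\cE\big)\le CK^{-c}\,\mE\big(|\psi_r(i)|^2\,\big|\,\cE\big)^{1/2}.
\]
Recall that $\mE|\psi_r(i)|^3\le C$. Using Cauchy--Schwarz on the bad event, we get $\mE|\psi_r(i)|\le CK^{-c}$. Since $\mE|\psi|^2\le(\mE|\psi|\,\mE|\psi|^3)^{1/2}$, there is an absolute $\kappa\in(0,1/4)$ with
\begin{equation}\label{gain}
\mE\|\psi_r\|^2\le Cn^{1-4\kappa}.
\end{equation}

\begin{theorem}(Inverse of the square matrix)\label{square}
Let $Z$ be the $n\times n$ Hankel or Toeplitz matrix of iid standard complex normals. There is an absolute $c>0$ such that
\[
\mP\big(\|Z^{-1}\|_F^2>n^{1-c}\big)\le Cn^{-c},\qquad
\mE\|Z^{-1}\|_F^s\le C_sn^{2-s/2-c}\quad\mbox{for all }1\le s<2 .
\]
\end{theorem}

\begin{proof}
We first bound $G^{(n)}$ for the random filter. Let $M=\lceil5/\kappa\rceil$. Each of the following three events has probability $1-O(n^{-c})$.

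(i) $\|\psi_r\|^2\le n^{1-3\kappa}$ for all $n\le r\le n+M$. This follows from (\ref{gain}).

(ii) For the same $r$, the entries of $G^{(r)}$ with $|\zeta_i-\zeta_k|<n^{-\kappa}$ have total Frobenius norm at most $n^{1-\kappa/8}$. Indeed, there are $O(n^{2-\kappa})$ such entries. By (\ref{apriori}) with $s=2-\kappa/2$, the mean of this norm is $O(n^{1-\kappa/4})$.

(iii) $|H_{n+M}/H_n|\le n^5$. To see this, take nested orthonormal bases $U_r$ of $E_r$ and set $Y_r=U_r^TDU_r$. Then $|H_r|=d_r^2|\det Y_{r+1}/\det Y_r|$, where $d_r={\rm dist}(h\zeta^r,E_r)$. The $d_r$ are nonincreasing, since $\Xi E_r\subset E_{r+1}$. By the Schur complement formula, the ratio of determinants lies between $\|Y_{r+1}^{-1}\|^{-1}$ and $\|D\|+\|D\|^2\|Y_r^{-1}\|$. Now use (\ref{apriori}).

By (iii), some $r\in(n,n+M]$ has $|H_r/H_{r-1}|\le n^\kappa$. For this $r$, (\ref{CD}) and (i) bound the entries not covered by (ii) by $2n^{1-\kappa}$ in Frobenius norm. Since $G^{(n)}=G^{(r)}-\sum_{n\le l<r}\psi_l\psi_l^T$, we obtain $\|G^{(n)}\|_F\le Cn^{1-\kappa/8}$.

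The matrix $\tilde G$ of Lemma \ref{twist}, taken with $r=n$, has the law of $G^{(n)}$. For every admissible $v$, the matrix $Z(0)$ has the law of the Hankel matrix $Z$. The first claim follows.

Now let $G$ be the matrix (\ref{G}) without a filter, so that $\|G\|_F=\sqrt N\|Z^{-1}\|_F$. The first claim and Cauchy--Schwarz give $\sum_{i,k}\mE\min(1,|G_{ik}|)\le Cn^{2-c}$. Use Lemma \ref{weg}(b) off the diagonal and (\ref{apriori}) on it. This gives $\mE\|G\|_F^s\le\sum_{i,k}\mE|G_{ik}|^s\le C_sn^{2-c}$, with $c$ independent of $s$.
\end{proof}

\subsection{Roots of the interpolating autoregression}

Given $z_0,\dots,z_{2n-1}$, there is almost surely a unique $\beta$ with $z_{t+n}=\sum_{j<n}\beta_jz_{t+j}$ for $0\le t<n$. This is the autoregression of order $n$ fitted exactly at the interpolation threshold. Its roots are the zeros of $x^n-\sum_j\beta_jx^j$, or equivalently of $\det(z_{j+k+1}-xz_{j+k})_{j,k<n}$.

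\begin{theorem}(Limit law of the roots)\label{roots}
Let the $z_t$ be iid standard complex normals. As $n\to\infty$, the roots in the open unit disc converge in distribution, for the vague topology, to the determinantal process whose kernel with respect to area measure is
\[
\frac{1}{2\pi(1-x\bar y)^2}.
\]
\end{theorem}

\begin{proof}
Take $r=n$ and the random filter. Let $k_x$ be the reproducing kernel of $\mathcal B$. For good $\cE$ we have $\|(I-P)k_x\|\to0$, uniformly in $\cE$ and for $x$ in compact subsets of the disc. So the kernel of $P$ tends locally uniformly to $\pi^{-1}(1-x\bar y)^{-2}$. By Lemma \ref{sat}, the zeros of $F$ converge to the determinantal process with this kernel.

Next we show that $\nu_-/\nu\to1/2$ in probability. Let $\mP_r$ be the law of $\cE$ when the degree is $r$, with $N$ and $L$ fixed. The expression (\ref{dens}) has the same form for every $r$. Thus $\mP_r$ has density $\binom{\nu}{\nu_-}e^{O(\nu/L^4)}$ with respect to a measure that does not depend on $r$. For a given $\cE$, changing $r$ by one changes $\nu_-$ by one. Since $\mP_{n+1}$ and $\mP_{n-1}$ both have total mass one,
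\[
\mE\Big[\Big(\frac{\nu-\nu_-}{\nu_-+1}+\frac{\nu_-}{\nu-\nu_-+1}\Big){\bf 1}_{\cE\ \rm good}\Big]\le2+o(1).
\]
On the good event $\nu\to\infty$. There the bracket is at least $2-o(1)$, and it exceeds $2$ by a fixed amount when $\nu_-/\nu$ stays away from $1/2$. This proves $\nu_-/\nu\to1/2$.

The labels of the zeros in a compact set are therefore asymptotically independent fair signs, independent of the positions. Keeping each point of a determinantal process with probability $1/2$ halves its kernel. So the zeros of $A_n$ have the stated limit.

Finally, integrate the expression inside (\ref{tw}) against the Laplacian of a smooth function $f$ with compact support in the disc. The constant and harmonic terms drop out. Hence the sums of $f$ over the zeros of $A_n$ and over those of $\det Z(x)$ differ by $o(1)$ in probability. The latter zeros have the law of the roots in the theorem.
\end{proof}

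\section{Analysis of the three estimators}\label{rect}

\subsection{LS estimator}

Theorem \ref{square} controls moments of order below two. A few extra rows give a higher moment.

\begin{lemma}(Third moment)\label{third}
For real or complex inputs and $m\ge n+22$, we have $\mE\|X^+\|^3\le Cn^C$.
\end{lemma}

\begin{proof}
Deleting rows increases $\|X^+\|$, so take $m=n+22$. Let $Z$ be the square Hankel matrix of size $n+11$ made of the same data. Identify vectors with polynomials, and choose a unit vector $a$ with $\|Xa\|=\|X^+\|^{-1}$. For $\deg q\le11$ we have $(Z(qa))_t=\sum_lq_l(Xa)_{t+l}$, so $\|Z(qa)\|\le4\|q\|\,\|Xa\|$.

Multiplying a polynomial of degree below $k$ by a linear factor whose larger coefficient has modulus one shrinks its norm by a factor of at most $k$. Hence $\|qa\|\ge cn^{-11}\|q\|$. So $Z$ has twelve singular values below $Cn^{11}\|X^+\|^{-1}$.

Represent $Z$ as after (\ref{apriori}), with $N=8(n+11)$. In the real case take $g_{N-i}=\bar g_i$, with $g_N$ real. Then $\|X^+\|^{12}$ is at most $Cn^C$ times the sum of the moduli of the $12\times12$ minors of $G$. Take the power $1/4$. Apply Lemma \ref{weg} to each minor, conditionally on all $g_i$ except those of its indices and their conjugates.
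\end{proof}

For complex inputs, $\tr(X^*X)^{-1}$ is at most $\|Z^{-1}\|_F^2$, where $Z$ is the top square block of $X$. Interpolate between its moment of order $s/2$ (Theorem \ref{square}) and its moment of order $3/2$ (Lemma \ref{third}). As $s\to2$, the weight of the latter tends to zero. A fixed $s$ close to $2$ therefore gives
\begin{equation}\label{base}
T(n,m)\le Cn^{1-c}\qquad(m\ge n+22).
\end{equation}

We now replace $n$ by $n/(m-n)$ in this bound. Assume $n+22\le m\le2n$, and define
\[
\Phi_X(\omega)=\min\Big\{\|a\|^2:\ \sum_ta_tz_{t+j}=e^{\ii j\omega}\ \mbox{ for }0\le j<n\Big\}.
\]
The mean of $\Phi_X$ over the circle is $\tr(X^*X)^{-1}$. Replacing $z_t$ by $e^{-\ii t\omega_0}z_t$ translates $\Phi_X$ by $\omega_0$ and preserves $\|X^+\|$. For complex inputs this shows that $\mE\Phi_X(\omega)=T(n,m)$ for every $\omega$.

Write $z_t=\int e^{\ii t\omega}dW(\omega)$, where $\mE|\int f\,dW|^2=\int|f|^2\frac{d\omega}{2\pi}$. Let $\ell=\lceil C_1\log n\rceil$ for a large absolute $C_1$. For an integer $Q\ge1$ set
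\[
z'_l=\sqrt Q\int_{|\omega|<\pi/Q}e^{\ii Ql\omega}dW,\qquad n'=\lfloor n/Q\rfloor+2\ell+1,\qquad m'=\lfloor m/Q\rfloor-2\ell .
\]
Let $X'$ be the $m'\times n'$ Hankel matrix of $z'$, and let $p(\zeta)=\big(\frac1{2Q}\sum_{k<2Q}\zeta^k\big)^\ell$.

\begin{lemma}(Downsampling)\label{down}
Let $z$ be real or complex white noise, possibly multiplied by $e^{-\ii t\omega_0}$. Suppose that $z'$ is real or complex white noise and that $m'\ge n'+22$. For $|\omega|\le1/(4Q\ell)$ we have $|p(e^{\ii\omega})|\ge1/2$ and
\[
\mE\Phi_X(\omega)\le\Big(1+\frac1n\Big)\frac{\mE\Phi_{X'}(Q\omega)}{|p(e^{\ii\omega})|^2}+\frac Cn .
\]
\end{lemma}

\begin{proof}
The coefficients of $p$ are nonnegative and sum to one, and $\deg p<2Q\ell$. This gives the first claim. Outside the arc $I=\{|\arg\zeta|<\pi/Q\}$ we have $|p|\le2^{-\ell}$. Also $\sum_{\xi^Q=1}|p(\xi\zeta)|^2\le1$, because $|p(\zeta)|\le|Q^{-1}\sum_{k<Q}\zeta^k|$.

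Let $a'$ attain $\Phi_{X'}(Q\omega)$, and put $a(\zeta)=\sqrt Q\,p(\zeta)a'(\zeta^Q)$. Then $\deg a<m$ and $\|a\|\le\|a'\|$. For $j<n$ define a polynomial $q_j$ of degree below $n'$ by
\[
q_j(\zeta^Q)=\sum_{\xi^Q=1}(\xi\zeta)^jp(\xi\zeta).
\]
On the unit circle, $|\zeta^jp(\zeta)-{\bf 1}_I(\zeta)q_j(\zeta^Q)|\le Q2^{-\ell}$. The constraints on $a'$ give
\[
\sqrt Q\int_Ia'(\zeta^Q)q_j(\zeta^Q)\,dW=q_j(e^{\ii Q\omega})=e^{\ii j\omega}p(e^{\ii\omega})+O(Q2^{-\ell}).
\]
Consequently
\[
\sum_ta_tz_{t+j}=e^{\ii j\omega}p(e^{\ii\omega})+O(Q2^{-\ell})+\sum_la'_l\theta_{lj},
\]
where the $\theta_{lj}$ are Gaussians of variance at most $Q^34^{-\ell}$.

So $a/p(e^{\ii\omega})$ meets the constraints of $\Phi_X(\omega)$ up to a residual. It can be corrected by a vector of norm at most $\|X^+\|$ times the norm of that residual. Apply Lemma \ref{third} to $X$ and $X'$, together with the inequalities of H\"older and Markov. The correction then has norm at most $1/n$, except with probability $Cn^C2^{-\ell/3}$. On the exceptional event use $\Phi_X\le n\|X^+\|^2$ and Lemma \ref{third} again. For large $C_1$ its contribution is $O(1/n)$.
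\end{proof}

\begin{theorem}(Risk of LS)\label{ls}
There are absolute constants $c,C>0$ with the following properties. For complex inputs,
\[
T(n,m)\le C\Big(\frac n{m-n}\Big)^{1-c}\qquad\mbox{whenever }n+22\le m\le2n .
\]
For real inputs and $1<\alpha<2$, we have $\limsup_{n\to\infty}T(n,m)\le C(\alpha-1)^{-1+c}$.
\end{theorem}

\begin{proof}
\emph{Complex inputs.} Let $d=m-n$. Apply Lemma \ref{down} with $Q=2$ and $\omega=0$ repeatedly, for as long as the current pair $(n_i,d_i)$ satisfies $d_i\ge C_2\log n_i$. For large $C_2$, each step gives
\[
\frac{n_i}2\le n_{i+1}\le\frac{2n_i}3,\qquad 22\le d_{i+1}\le\frac{d_i}2,\qquad
\frac{n_{i+1}}{d_{i+1}}\le\frac{n_i}{d_i}\Big(1+\frac{C\log n_i}{d_i}\Big).
\]
Summing backwards from the last step shows that $\sum_i1/n_i$ and $\sum_i(\log n_i)/d_i$ are bounded. The final pair $(n_*,d_*)$ therefore satisfies
\[
T(n,m)\le C\,T(n_*,n_*+d_*)+C,\qquad n_*/d_*\le Cn/d,\qquad d_*<C_2\log n_* .
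\]
It follows that $n_*\le C(n/d)\log(2n/d)$. Now apply (\ref{base}) and decrease $c$.

\emph{Real inputs.} Take $Q=\lfloor d/(20\ell)\rfloor$. Suppose first that $\omega_0$ is at distance at least $\pi/Q$ from $0$ and $\pi$. The arc of half-width $\pi/Q$ around $\omega_0$ is then disjoint from its mirror image. After multiplication of $z_t$ by $e^{-\ii t\omega_0}$, the sequence $z'$ is therefore complex white noise. Since $n'/(m'-n')\le4n/d$, Lemma \ref{down} and the complex case give $\mE\Phi_X(\omega_0)\le C(n/d)^{1-c}$.

For the remaining frequencies, apply Lemma \ref{down} to $z_t$ or $(-1)^tz_t$, with $\lfloor Q/(13\ell)\rfloor$ in place of $Q$. Now $z'$ is real white noise, and $n'=O(\log^2n)$ for fixed $\alpha$. Lemma \ref{third} bounds $\mE\Phi_X$ by a power of $\log n$. These frequencies have measure $O((\log n)/n)$, so their contribution tends to zero.
\end{proof}

\subsection{GLS interpolator and ridge estimator}

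The transpose of $X$ is again of the form (\ref{model}). Theorem \ref{ls} therefore covers the over-parameterized side too, and interlacing extends it to ridge regression.

\begin{theorem}(Risk of all three estimators)\label{all}
There are absolute constants $c,C>0$ such that the following holds for real or complex inputs. If $1/2<\alpha<2$, $\lambda\ge0$ and $(\alpha,\lambda)\ne(1,0)$, then
\[
\limsup_{n\to\infty}V(\lambda)\le\frac{C}{(|\alpha-1|+\sqrt\lambda)^{1-c}},\qquad
\limsup_{n\to\infty}\mE R\le1+\frac{C\sigma^2}{(|\alpha-1|+\sqrt\lambda)^{1-c}} .
\]
\end{theorem}

\begin{proof}
By (\ref{risk}) it suffices to bound $V$. Transposition changes $m\lambda$ by at most a factor of two, so assume $m\ge n$. If $\sqrt\lambda\le\alpha-1$, use $V(\lambda)\le T(n,m)$. If $\lambda\ge1$, use $V(\lambda)\le1/\lambda$.

Otherwise let $c$ be the exponent of Theorem \ref{ls}, put $\delta=\frac14\lambda^{1/(2-c)}$, and let $k=\lceil\delta n\rceil$. Keep only the first $n$ rows and the first $n-k$ columns of $X$. Cauchy interlacing gives
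\[
V(\lambda)\le\frac k{m\lambda}+T(n-k,n).
\]
The upper limit of the right side is at most $\delta/\lambda+C\delta^{-1+c}\le C(\sqrt\lambda)^{-1+c/(2-c)}$.
\end{proof}

\subsection{Additional observations}

The same estimate shows that the limiting Hankel spectrum is depleted near the origin by a power. In contrast, the semicircle law gives mass of order $\varepsilon$ to $(-\varepsilon,\varepsilon)$.

\begin{corollary}
Let $\gamma_H$ be the limiting eigenvalue distribution \cite{BDJ} of the real Hankel matrices $(z_{j+k}/\sqrt n)_{j,k<n}$. Then $\gamma_H((-\varepsilon,\varepsilon))\le C\varepsilon^{1+c}$.
\end{corollary}

\begin{proof}
The expected fraction of eigenvalues in $(-\varepsilon,\varepsilon)$ is at most $2\varepsilon^2V(\varepsilon^2)$. Apply Theorem \ref{all} with $\alpha=1$.
\end{proof}

\section{Conclusion}

We studied LS, GLS and ridge regression on the lags of a Gaussian white noise. The double-descent peak is lower by a power than it is for iid Gaussian rows or for well-conditioned Kronecker correlations. Correlation between samples can thus change the critical exponent of the risk. At the threshold itself, for complex noise, we found the exact limit law of the roots of the interpolating autoregression.

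The exponent $c$ produced by the proof is very small, and we prove no matching lower bound. The loss arises because the Coulomb gas is used only at distances above $n^{-1/1000}$ from the unit circle. If its fluctuations persist down to distance $1/n$, on both sides of the circle, one expects $\|\psi_n\|^2$ to be of order $n^{3/4}$. We therefore conjecture that the LS risk diverges like $(\alpha-1)^{-1/2+o(1)}$ and that $\gamma_H((-\varepsilon,\varepsilon))=\varepsilon^{4/3+o(1)}$. Neither statement is proved here.

\begin{thebibliography}{99}\small

\bibitem{AM} M.~Aizenman and S.~Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.}, 157:245--278, 1993.

\bibitem{Arn} V.~I.~Arnold. \emph{Mathematical Methods of Classical Mechanics}. Springer, 2nd edition, 1989.

\bibitem{AZP} A.~Atanasov, J.~A.~Zavatone-Veth, and C.~Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

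\bibitem{Bar} P.~Barone. On the distribution of poles of Pad\'e approximants to the Z-transform of complex Gaussian white noise. \emph{J. Approx. Theory}, 132:224--240, 2005.

\bibitem{BP} D.~Bessis and L.~Perotti. Universal analytic properties of noise: introducing the J-matrix formalism. \emph{J. Phys. A}, 42:365202, 2009.

\bibitem{BO} A.~Borodin and A.~Okounkov. A Fredholm determinant formula for Toeplitz determinants. \emph{Integral Equations Operator Theory}, 37:386--396, 2000.

\bibitem{BDJ} W.~Bryc, A.~Dembo, and T.~Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.}, 34:1--38, 2006.

\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50:949--986, 2022.

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. AMS, 2009.

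\bibitem{LT} S.~Lahiry and D.~Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476.

\bibitem{MHA} M.~E.~Mallory, K.~H.~Huang, and M.~Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.

\bibitem{Min} N.~Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.}, 177:709--725, 1996.

\bibitem{MH} B.~Moniri and H.~Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702.

\bibitem{Mou} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50:2157--2178, 2022.

\bibitem{OK} A.~Onatski and V.~Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

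\bibitem{OO} S.~Oymak and N.~Ozay. Non-asymptotic identification of LTI systems from a single trajectory. \emph{American Control Conference}, 2019.

\bibitem{PV} Y.~Peres and B.~Vir\'ag. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. \emph{Acta Math.}, 194:1--35, 2005.

\bibitem{Sch} J.~Schenker. Eigenvector localization for random band matrices with power law band width. \emph{Comm. Math. Phys.}, 290:1065--1097, 2009.

\bibitem{SV} A.~Sen and B.~Vir\'ag. Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix. arXiv:1109.6463.

\bibitem{Sto} M.~Stojnic. Precise analysis of ridge interpolators under heavy correlations -- a Random Duality Theory view. arXiv:2406.09199.

\end{thebibliography}

\end{document}
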